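# Incentive-aware Contextual Pricing at the Minimax Rate: More Buyers Help, and Diverse Contexts Give $T^{1/3}$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller sets reserve prices in $T$ second-price auctions with $N$ strategic buyers who discount the future. Valuations are linear in $d$ features, plus noise from an unknown distribution. Golrezaei, Jaillet and Liang proved regret $\widetilde O(\sqrt{dN^3T})$, assuming a bounded noise density and well-conditioned contexts. We remove both assumptions and give a polynomial-time policy with regret $\widetilde O(\sqrt{(1+d/N)T}+d)$. We then show that $\sqrt T$ can be beaten whenever the mean valuation has a bounded density across items. In that case, for every bounded noise distribution, a second policy has regret $\widetilde O((1+d/N)^{2/3}T^{1/3})$ plus terms of lower order in $T$. It also adapts to every intermediate degree of context diversity. Lower bounds match the leading terms in $T$, $d$ and $N$ up to logarithmic factors.

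## 1. Introduction

An advertising exchange sees a description of each impression before auctioning it, and can use past bids to choose a suitable reserve price. Bidders who understand this may distort their bids. Golrezaei, Jaillet and Liang (2019), henceforth GJL, model the problem with valuations $\langle\beta,x_t\rangle+\epsilon_{i,t}$, where both $\beta$ and the noise distribution $F$ are unknown. Their Theorem 1 bounds the regret of their NPAC-S policy by

$$
O\Big(c_f\sqrt{dN^3\log T}\,\log\log T\,\Big(\sqrt T+\frac{\sqrt{N^3\log T}\;T^{1/4}}{\log(1/\eta)}\Big)\Big).
$$

Here $c_f$ bounds the noise density and $\eta$ is the buyers' discount factor. The hidden constant depends on the smallest eigenvalue of the context covariance. We ask whether competition really makes learning harder, and when $\sqrt T$ is the right order.

**Main contribution.** Call $\langle\beta,x_t\rangle$ the *index* of item $t$, and put $d_N=1+d/N$.

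1. For arbitrary context distributions and bounded noise, a polynomial-time policy has regret $\widetilde O(\sqrt{d_NT}+d)$ (Theorem 1). This rate decreases with $N$ and involves no density bound or eigenvalue.
2. Suppose that the index falls in any interval of length $s$ with probability $O(s^\alpha)$, where $\alpha\in[0,1]$. A second policy, which does not know $\alpha$, has leading regret term $\widetilde O\big(T^{1/(2+\alpha)}d_N^{(1+\alpha)/(2+\alpha)}\big)$ (Theorem 2). For $\alpha=1$ the order is $T^{1/3}$. This case holds as soon as one feature with a nonzero coefficient has a bounded conditional density given the others.
3. These leading terms are optimal up to logarithmic factors (Theorem 3).

In both upper bounds, strategic behavior adds only $O(\log(NT)\log T/(1-\eta))$. Neither policy needs to know $\eta$ or $T$.

The faster rate needs no concavity or smoothness of the revenue curve. The obstacle to fast rates is a near-tie between very different reserves. We observe that revenue at a fixed markup over the index is affine in the index, with slope equal to the sale probability. Two markups with different sale probabilities can therefore nearly tie only on a narrow range of indices.

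**Related literature.** Amin et al. (2013, 2014) studied pricing against a discounting buyer. Golrezaei, Javanmard and Mirrokni (2021) and Kanoria and Nazerzadeh (2021) treat several buyers under monotone hazard rate (MHR) assumptions. Ai et al. (2026) obtain $\widetilde O(\sqrt T)$ regret with unknown noise, personalized reserves and Markovian contexts. To our knowledge, GJL's bound remains the best published one for their common-reserve problem.

When only purchase decisions are observed, the optimal order is $T^{2/3}$ (Tullii et al. 2024, Xu and Wang 2026). Chai et al. (2026) exploit feature diversity under that feedback, for smooth noise. With observed valuations, Xie et al. (2025) obtain loss $n^{-2/3}$ from $n$ samples for a single uniform price, assuming strongly concave revenue.

We borrow several tools:

- Phases with random isolation come from GJL.
- Delaying the use of bids appears in Haghtalab et al. (2022) and Ai et al. (2026).
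- Xu and Wang (2026), among others, use markdowns to handle discontinuous demand.
- Our perturbation of bids is akin to the random rounding of Brustle et al. (2020).
- Deriving fast rates from a margin condition follows Mammen and Tsybakov (1999). We obtain that condition from an envelope argument in the style of Myerson (1981). The random index plays a role like that of the perturbation in Kalai and Vempala (2005).

| Policy | Reserve | Noise | Leading term, omitting logarithms |
|---|---|---|---|
| Kanoria and Nazerzadeh | personalized | MHR | $\sqrt T$ (order in $T$) |
| Ai et al. | personalized | regularity conditions | $\sqrt T$ (order in $T$) |
| GJL | common | bounded density | $\sqrt{dN^3T}$ |
| Theorem 1 | common | any bounded | $\sqrt{d_NT}$ |
| Theorem 2, $\alpha=1$ | common | any bounded | $d_N^{2/3}T^{1/3}$ |

*Table 1. Guarantees against several strategic buyers.*

## 2. Preliminaries

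**Notation.** The largest and second-largest entries of a vector $b$ are $b^+$ and $b^-$. For a scalar, $(a)_+=\max\{a,0\}$. The letters $C,c$ denote positive absolute constants that may change between lines. We assume $N,T\ge2$.

**Buyer valuation model.** Contexts $x_t\in\mathbb R^d$ are i.i.d. from $\mathcal D$. Buyer $i$ has valuation

$$v_{i,t}=y_t+\epsilon_{i,t},\qquad y_t=\langle\beta,x_t\rangle .$$

The noise variables are i.i.d. from $F$ and independent of the contexts. The seller does not know the *instance* $(\beta,F,\mathcal D)$. Our only restriction on it is that $v_{i,t}\in[0,1]$ almost surely, which normalizes GJL's $v_{\max}$ to one.

Call $y$ *feasible* if $y+\epsilon_{i,t}\in[0,1]$ almost surely. By independence, $y_t$ is almost surely feasible. We measure context diversity by

$$Q(s)=\sup_a\mathbb P(a\le y_t\le a+s).$$

Note that $Q(2s)\le2Q(s)$ and $Q(1)=1$.

**Auctions with reserve.** In each period the context is public, buyers submit bids in $[0,1]$, and the seller observes all bids. Reserve $r\in\mathbb R$ yields

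$$\mathrm{rev}(r,b)=\max\{r,b^-\}\,\mathbb I\{b^+\ge r\}.$$

Thus a negative reserve acts as zero. As in GJL, the seller commits to her policy, and she may instead *isolate* one buyer and sell to him alone at a posted price.

For $b,b'\in[0,1]^N$ with $\|b-b'\|_\infty\le\delta$,

$$\mathrm{rev}(r-\delta,b')\ge\mathrm{rev}(r,b)-\delta. \tag{1}$$

Indeed, the markdown preserves any sale and lowers its price by at most $\delta$.

**Buyers' bidding behavior.** A buyer's payoff is his expected surplus, discounted by $\eta\in(0,1)$. Put $H=1/(1-\eta)$. Buyers may know the instance, but not future randomness or the current isolation draw. Our policies keep their pricing rule fixed during each of a sequence of phases. We call bidding *admissible* if the following hold.

- **(B1)** Changing one buyer's bids in a phase does not change his rivals' bids in that phase.
- **(B2)** No buyer gains by switching to truthful bidding from some period on, on an event that he observes in that period.

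These conditions make explicit what is used in the proof of GJL's Lemma 1. Condition (B1) holds if buyers react only to contexts, their own valuations and the seller's prices. It also holds if outcomes are disclosed only at the end of each phase. Condition (B2) holds in every Nash equilibrium. Truthful bidding is admissible too. Our upper bounds hold for all admissible bidding.

## 3. Benchmark and Seller's Regret

Write a reserve as $y+u$, and call $u$ its *offset*. For a noise vector $\epsilon\sim F^{\otimes N}$ and real $y,u$, define

$$\phi_y(u,\epsilon)=(y+\max\{u,\epsilon^-\})\,\mathbb I\{\epsilon^+\ge u\},\qquad R(y,u)=\mathbb E\,\phi_y(u,\epsilon),$$

$$S(u)=\mathbb P(\epsilon^+\ge u),\qquad V(y)=\sup_uR(y,u),\qquad g(y,u)=V(y)-R(y,u).$$

So $R$ is expected revenue under truthful bidding, $S$ is the sale probability, and $g$ is the *gap*. For feasible $y$, upper semicontinuity gives a maximizer $u^\star(y)$.

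**Definition 1 (Benchmark and regret).** The benchmark posts $y_t+u^\star(y_t)$ to truthful buyers. As in GJL,

$$\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E\big[V(y_t)-\text{revenue in period }t\big].$$

**Proposition 1 (An automatic margin condition).** For $s>0$, let $\omega_s(y)=[V(y+s)-2V(y)+V(y-s)]/s$. The following hold for every $F$, every feasible $y$ and all $u,u'$.

(i) $V$ is convex with slopes in $[0,1]$, and $S(u^\star(y))$ is a subgradient at $y$.

(ii) $|S(u)-S(u^\star(y))|\le\omega_s(y)+g(y,u)/s$. Moreover, $\mathbb E\,\omega_s(y_t)\le2Q(s)$.

(iii) $\mathbb E|\phi_y(u,\epsilon)-\phi_y(u',\epsilon)|\le2\min\{|u-u'|,|S(u)-S(u')|\}+g(y,u)+g(y,u')$.

The proof is in Appendix A. By (ii) and (iii), at most indices a nearly optimal reserve earns nearly the same revenue as the optimal one auction by auction. The two can therefore be compared with low variance.

## 4. The Delayed Transport Policy

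**The policy.** The Delayed Transport Policy (DTP) calls a *learner*, which maps $2n$ observations $(x_j,v_j)$ to a possibly randomized pricing rule $\pi$.

> **Algorithm 1 (DTP).** Start with reserve zero. Phase $E_\ell$, for $\ell\ge1$, has $4n$ periods, where $n=2^\ell$.
>
> 1. In each period, with probability $1/|E_\ell|$, isolate a uniformly chosen buyer at a price uniform on $[0,1]$. Otherwise run the auction with the current pricing rule.
> 2. At the end of the phase, keep only its first $2n$ periods. Replace each retained bid $b$ by $(1-1/n)b+U/n$, using independent $U\sim\mathrm{Unif}[0,1]$.
> 3. Give these data to the learner and obtain $\pi$. Use reserve $\pi(x)-2/n$ in the next phase.

Both of our learners begin with a regression. Append a constant coordinate to each context, so that the dimension becomes $p=d+1$. In the analysis we absorb the noise mean into the new coefficient, which leaves $Q$ unchanged. With $\bar v_j$ the average entry of $v_j$, put

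$$A=\sum_{j\le n}x_jx_j^\top,\qquad\widehat\beta=A^\dagger\sum_{j\le n}x_j\bar v_j .$$

Let $h(x)=\min\{1,x^\top A^\dagger x\}$ if $x$ is in the range of $A$, and $h(x)=1$ otherwise. Set $L=\log(2n)$ and

$$J=\{j\le n:h(x_j)\le2p/n\},\qquad w_0=\sqrt{\frac{2pL}{nN}},\qquad w(x)=w_0+\sqrt{\frac{h(x)L}{N}}.$$

Finally, $c_j(x)=\langle\widehat\beta,x-x_j\rangle$ estimates the shift that transports auction $j$ to context $x$.

> **Algorithm 2 (Markdown learner, giving DTP-M).** At context $x$, add $c_j(x)$ to every entry of $v_j$ and clip to $[0,1]$, obtaining $\widehat v_j$. Let $\widehat r$ maximize $\sum_{j\in J}\mathrm{rev}(r,\widehat v_j)$. Return $\pi(x)=\widehat r-w(x)$.

> **Algorithm 3 (Refined learner, giving DTP-R).**
>
> 1. *Price the past.* At context $x$, consider all vectors $r_j=u+\langle\theta,x_j\rangle$, $j\in J$, with $u\in\mathbb R$ and $\max_{j\in J}|\langle\theta-\widehat\beta,x_j\rangle|\le w_0$. Choose one, denoted $(r_j(x))_{j\in J}$, that maximizes to within $1/n$
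> $$\frac1{|J|}\sum_{j\in J}\Big[\mathrm{rev}(r_j,v_j)+c_j(x)\,\mathbb I\{v_j^+\ge r_j\}\Big]. \tag{2}$$
> 2. *Learn to transport.* Let $[\cdot]_w$ denote clipping to $[-w,w]$. For $\theta\in\mathbb R^p$, define
> $$\pi_\theta(x,j)=r_j(x)+c_j(x)+\big[\langle\theta-\widehat\beta,x-x_j\rangle\big]_{w(x)}.$$
> Draw $j_{n+1},\dots,j_{2n}$ independently and uniformly from $J$. Choose $\widetilde\beta$ to maximize $\frac1n\sum_{k=n+1}^{2n}\mathrm{rev}(\pi_\theta(x_k,j_k),v_k)$ over $\theta$, to within $1/n$.
> 3. Return the rule that draws a fresh uniform $j\in J$ and outputs $\pi_{\widetilde\beta}(x,j)$.

**Remark 1 (Computation).** Algorithm 2 needs only regression and sorting. The objectives in Algorithm 3 are piecewise linear in $O(d)$ variables, so enumerating their cells takes $n^{O(d)}$ operations. DTP-R is therefore polynomial-time only for fixed $d$.

**Motivation for the design.** Regression predicts the index to within about $\sqrt{d/(nN)}$, and Algorithm 2 gives up that amount. To do better we must correct the regression, because an error of this size has a first-order cost at a sharp revenue peak. Algorithm 3 first locates a short window containing a good reserve. It then fits $p$ parameters inside that window, where comparisons have low variance.

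Isolation makes a lie costly now, while discarding half of each phase postpones its benefit.

**Lemma 1 (Size of corruptions).** Let $t\in E_\ell$, and let the next phase start at $t+k$. Almost surely, for every $i$,

$$(b_{i,t}-v_{i,t})^2\le2N|E_\ell|H\eta^k.$$

**Bounding the regret of DTP.** Put $\Gamma=H\log(NT)\log T$.

**Theorem 1 (Regret of DTP-M).** On every instance,

$$\mathrm{Regret}(T)\le C\Big(\sqrt T+\sqrt{\frac{dT\log T}{N}}+d\log T+\Gamma\Big).$$

**Theorem 2 (Regret of DTP-R).** On every instance and for every $s\in(0,1]$,

$$\mathrm{Regret}(T)\le C\Big(TsQ(s)+\frac{d_N\log^2T}{s}+\mathcal E\Big),$$

where $\mathcal E=(d\log T)^{3/4}(T/N)^{1/4}+d\log^2T+\Gamma$. If $Q(s)\le\kappa s^\alpha$ on $(0,1]$ for some $\alpha\in[0,1]$, then

$$\mathrm{Regret}(T)\le C\Big((\kappa T)^{\frac1{2+\alpha}}(d_N\log T)^{\frac{1+\alpha}{2+\alpha}}+\mathcal E\Big).$$

The proofs are in Appendix B and rest on three lemmas. Define a learner's *loss* as $\mathbb E\,g(y,\pi(x)-y)$, where $\pi$ is trained on $2n$ truthful i.i.d. observations and $x$ is a fresh context with index $y$.

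**Lemma 2 (Reduction to truthful data).** Suppose that a learner has loss at most $\rho_n$ on all instances with the given $d,N$ whose concentration function is at most $2Q$. Then DTP satisfies

$$\mathrm{Regret}(T)\le\sum_{n=2^\ell\le T}8n\rho_n+C\Gamma.$$

**Lemma 3 (Loss of Algorithm 2).** The loss is at most $C(n^{-1/2}+w_0+p/n)$.

**Lemma 4 (Loss of Algorithm 3).** For every $s\in(0,1]$, the loss is at most

$$C\Big(sQ(s)+\frac{d_NL}{sn}+\Big(\frac{pL}{n}\Big)^{3/4}N^{-1/4}+\frac{pL}n\Big).$$

## 5. Lower Bounds

**Theorem 3.** There are absolute constants $c,\kappa_0>0$ with the following property. For every $\alpha\in[0,1]$, $N\ge2$, $T\ge d$ and every policy, some instance with $Q(s)\le\kappa_0s^\alpha$ and truthful buyers gives

$$\mathrm{Regret}(T)\ge c\Big(T^{\frac1{2+\alpha}}d_N^{\frac{1+\alpha}{2+\alpha}}+d\Big).$$

This instance has $\|x\|_\infty\le1$, a positive definite context covariance, and a noise density bounded by $200$.

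The proof is in Appendix C. Up to logarithms and the additive term $\Gamma$, Theorem 1 is therefore optimal for all $N$ and $T\ge d$. So is Theorem 2, for fixed $\kappa\ge\kappa_0$, in each of the following cases:

- $\alpha=0$, because $d^{3/4}(T/N)^{1/4}\le d+\sqrt{dT/N}$.
- $N$ is bounded, because $d^{3/4}T^{1/4}\le d^{2/3}T^{1/3}$.
- $T\ge d^6$, because then $d^{3/4}(T/N)^{1/4}\le d_N^{1/4}T^{1/3}$.

We do not know whether the $T^{1/4}$ term is necessary in the remaining range. Optimality here refers to the worst case over instances and admissible bidding. It does not cover a seller who can rule out truthful buyers, or a subclass whose noise densities have a fixed positive lower bound.

## References

- Ai R, Lyu B, Wang Z, Yang Z, Jordan MI (2026). A reinforcement learning approach in multi-phase second-price auction design. *JMLR* 27.
- Amin K, Rostamizadeh A, Syed U (2013). Learning prices for repeated auctions with strategic buyers. *NeurIPS*.
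- Amin K, Rostamizadeh A, Syed U (2014). Repeated contextual auctions with strategic buyers. *NeurIPS*.
- Brustle J, Cai Y, Daskalakis C (2020). Multi-item mechanisms without item-independence: Learnability via robustness. *EC*.
- Chai J, Duan Y, Fan J, Wang K (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- Forster J, Warmuth MK (2002). Relative expected instantaneous loss bounds. *JCSS* 64.
- Golrezaei N, Jaillet P, Liang JCN (2019). Incentive-aware contextual pricing with non-parametric market noise. arXiv:1911.03508.
- Golrezaei N, Javanmard A, Mirrokni V (2021). Dynamic incentive-aware learning: Robust pricing in contextual auctions. *Oper. Res.* 69.
- Haghtalab N, Lykouris T, Nietert S, Wei A (2022). Learning in Stackelberg games with non-myopic agents. *EC*.
- Kalai A, Vempala S (2005). Efficient algorithms for online decision problems. *JCSS* 71.
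- Kanoria Y, Nazerzadeh H (2021). Incentive-compatible learning of reserve prices for repeated auctions. *Oper. Res.* 69.
- Liang T, Rakhlin A, Sridharan K (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Mammen E, Tsybakov AB (1999). Smooth discrimination analysis. *Ann. Statist.* 27.
- Massart P (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Myerson RB (1981). Optimal auction design. *Math. Oper. Res.* 6.
- Tsybakov AB (2009). *Introduction to Nonparametric Estimation*. Springer.
- Tullii M, Gaucher S, Merlis N, Perchet V (2024). Improved algorithms for contextual dynamic pricing. arXiv:2406.11316.
- Xie H, Zhu Y, Shishkin D (2025). On the limitations of data-based price discrimination. *Theoretical Economics* 20.
- Xu J, Wang YX (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.

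# Appendices

Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D contains the concentration tools.

## A. Appendix for Section 3: Proof of Proposition 1

**Part (i).** We have $R(y,u)=R(0,u)+yS(u)$. Hence $V$ is a finite-valued supremum of affine functions with slopes in $[0,1]$. The function indexed by $u^\star(y)$ touches $V$ at $y$.

**Part (ii).** Since $V(y\pm s)\ge R(y,u)\pm sS(u)$,

$$\frac{V(y)-V(y-s)-g(y,u)}s\le S(u)\le\frac{V(y+s)-V(y)+g(y,u)}s.$$

The same bounds hold for $u^\star(y)$, whose gap is zero. Subtracting gives the first claim.

By (i), the distributional second derivative of $V$ is a positive measure $\nu$ of mass at most one, and

$$\omega_s(y)=\int(1-|y-z|/s)_+\,\nu(dz).$$

Fubini's theorem gives $\mathbb E\,\omega_s(y_t)\le Q(2s)\le2Q(s)$.

**Part (iii).** Assume $u<u'$ and let $X=\phi_y(u',\epsilon)-\phi_y(u,\epsilon)$. Then $(X)_+\le u'-u$ and $(-X)_+\le\mathbb I\{u\le\epsilon^+<u'\}$. The claim follows from

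$$\mathbb E|X|=2\mathbb E(X)_+-\mathbb EX=2\mathbb E(-X)_++\mathbb EX$$

and $|\mathbb EX|\le g(y,u)+g(y,u')$. ∎

## B. Appendix for Section 4: Proofs of Theorems 1 and 2

Insert Lemma 3 into Lemma 2 and sum over $n=2^\ell\le T$. This gives Theorem 1. Doing the same with Lemma 4 and a fixed $s$ gives the first bound of Theorem 2.

For the second bound, take $s=(d_NL/(\kappa n))^{1/(2+\alpha)}$ separately for each $n$. The first two terms of Lemma 4 are then at most a constant times

$$\kappa s^{1+\alpha}=\kappa^{\frac1{2+\alpha}}(d_NL/n)^{\frac{1+\alpha}{2+\alpha}}.$$

If $s>1$, this quantity exceeds one because $\kappa\ge1$, so it bounds the loss trivially. Summing in Lemma 2 completes the proof. ∎

### B.1. Proof of Lemma 1

Buyer $i$ observes whether the claimed inequality fails. Suppose that this event has positive probability, and let him bid truthfully from period $t$ onward when it occurs.

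By (B1), his rivals' bids in this phase do not change. Neither do the reserves. Truthful bidding is thus weakly better in every remaining period of the phase.

In period $t$ he is isolated with probability $1/(N|E_\ell|)$. Given isolation, his expected gain is

$$\int_0^1(v_{i,t}-r)\big(\mathbb I\{v_{i,t}\ge r\}-\mathbb I\{b_{i,t}\ge r\}\big)dr=\tfrac12(v_{i,t}-b_{i,t})^2.$$

In later phases he loses at most one per period, since truthful bidding has nonnegative surplus. On the event in question, his total discounted gain is therefore at least

$$\eta^t\Big(\frac{(v_{i,t}-b_{i,t})^2}{2N|E_\ell|}-H\eta^k\Big)>0.$$

This contradicts (B2). ∎

### B.2. Proof of Lemma 2

We may assume $T\ge8$ and $H\le T$, since otherwise $T\le C\Gamma$. Every phase that starts by time $T$ has length at most $2T$. Put

$$\xi=\frac1{NT^3},\qquad K=\lceil H\log(4N^3T^8)\rceil.$$

By Lemma 1 and $\eta\le e^{-1/H}$, every bid outside the last $K$ periods of its phase is within $\xi$ of the valuation.

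Charge regret one to each period in phase 1 and in the phases $\ell+1$ with $2\cdot2^\ell<K$. Do the same for the last $K$ periods of each phase and for all isolation periods. The expected total is $O(K\log T)=O(\Gamma)$.

Consider any other period $t\in E_{\ell+1}$, and put $n=2^\ell$. Define auxiliary valuations

$$\widetilde v_{i,\tau}=(1-1/n)v_{i,\tau}+U_{i,\tau}/n$$

using independent uniform variables. They form an instance of our model with index $(1-1/n)y_\tau$. Its concentration function is at most $Q(2s)\le2Q(s)$. By (1), its benchmark revenue is at least $\mathbb EV(y_t)-1/n$.

Condition on all play in phase $\ell$. Each perturbed training bid and the corresponding $\widetilde v_{i,\tau}$ are uniform on intervals of length $1/n$ that differ by a shift of at most $\xi$. The learner's input is therefore within total variation distance $2nN\cdot n\xi\le2/n$ of a truthful i.i.d. sample from the auxiliary instance.

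Since $(x_t,\widetilde v_t)$ is independent of that input,

$$\mathbb E\,\mathrm{rev}(\pi(x_t),\widetilde v_t)\ge\mathbb EV(y_t)-\rho_n-3/n.$$

Finally, $\|b_t-\widetilde v_t\|_\infty\le\xi+1/n\le2/n$. By (1), posting $\pi(x_t)-2/n$ has regret at most $\rho_n+5/n$. Summing over the $8n$ periods of each phase proves the lemma. ∎

### B.3. The regression step

**Lemma 5.** Let $x$ be a fresh context. Let $\mathcal G$ be the event that, for all $j\in J$,

$$|\langle\widehat\beta-\beta,x_j\rangle|\le w_0\quad\text{and}\quad|\langle\widehat\beta-\beta,x-x_j\rangle|\le w(x).$$

Then $|J|\ge n/2$, $\ \mathbb Ew(x)^2\le4w_0^2$, and $\mathbb P(\mathcal G^c)\le3p/n$.

*Proof.* We have $h(x_j)=x_j^\top A^\dagger x_j$, and these numbers sum to $\operatorname{rank}A\le p$. Hence $|J|\ge n/2$.

Next we use a standard exchangeability argument (cf. Forster and Warmuth 2002). If $x$ is in the range of $A$, then $x^\top(A+xx^\top)^\dagger x=a/(1+a)$, where $a=x^\top A^\dagger x$. Otherwise it equals one. In both cases it is at least $h(x)/2$. Its expectation is at most $p/(n+1)$, because the $n+1$ contexts are exchangeable. Thus $\mathbb Eh(x)\le2p/n$. This gives the bound on $\mathbb Ew(x)^2$, and also $\mathbb P(h(x)=1)\le2p/n$.

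Condition on the contexts. For $z$ in the range of $A$,

$$\langle\widehat\beta-\beta,z\rangle=\sum_{j\le n}\sum_{i\le N}\frac{z^\top A^\dagger x_j}{N}\,\epsilon_{i,j}.$$

The squared coefficients sum to $z^\top A^\dagger z/N$. Each noise variable is centered and lies in an interval of length one. By Hoeffding's inequality, the absolute value of the sum exceeds $\sqrt{Lz^\top A^\dagger z/N}$ with probability at most $2e^{-2L}$.

Apply this to each $x_j$, and to $x$ when $h(x)<1$. The total failure probability is at most $2p/n+(n+1)/(2n^2)\le3p/n$. ∎

### B.4. Proof of Lemma 3

Condition on the contexts, including $x$, and write $y=\langle\beta,x\rangle$ and $w=w(x)$. The set $J$ depends only on the contexts. Hence the vectors $v_j^x=y\mathbf 1+\epsilon_j$, for $j\in J$, are i.i.d. valuation vectors at context $x$.

Let $M(r)$ and $\widehat M(r)$ be the average revenues of reserve $r$ on the $v_j^x$ and the $\widehat v_j$. On $\mathcal G$ we have $\|\widehat v_j-v_j^x\|_\infty\le w$. With $r^\star=y+u^\star(y)$, two applications of (1) give

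$$M(\widehat r-w)\ge\widehat M(\widehat r)-w\ge\widehat M(r^\star-w)-w\ge M(r^\star)-2w.$$

So on $\mathcal G$ the gap is at most $2w+2\sup_r|M(r)-R(y,r-y)|$. It suffices to take the supremum over $r\in[0,1]$, where

$$\mathrm{rev}(r,v)=r\,\mathbb I\{v^+\ge r\}+\int_r^1\mathbb I\{v^->z\}\,dz.$$

Lemma 7, applied to $v^+$ and $v^-$, bounds the expected supremum by $C/\sqrt n$. Gaps never exceed one, so Lemma 5 completes the proof. ∎

### B.5. Proof of Lemma 4

Set $\lambda=\min\{1/16,\sqrt{pL/(nw_0)}\}$. Then

$$B:=\lambda w_0+\frac{pL}{\lambda n}\le C\Big(\Big(\frac{pL}n\Big)^{3/4}N^{-1/4}+\frac{pL}n\Big). \tag{3}$$

We first show that step 1 chooses good offsets. We then show that step 2 transports them almost as well as the true $\beta$ would.

**(i) The chosen offsets have a small average gap.** Condition on $x_1,\dots,x_n$ and the fresh context $x$. Abbreviate $y=\langle\beta,x\rangle$, $w=w(x)$, $\omega=\omega_s(y)$ and $u^\star=u^\star(y)$. Put

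$$m=|J|,\qquad u_j=r_j(x)-\langle\beta,x_j\rangle,\qquad\bar g=\frac1m\sum_{j\in J}g(y,u_j).$$

Let $u'$ be an offset of smallest gap among the $u_j$, so that $g(y,u')\le\bar g$. Define

$$
\begin{aligned}
f_1(j,\epsilon)&=\phi_y(u',\epsilon)-\phi_y(u_j,\epsilon),\\
f_2(j,\epsilon)&=\phi_y(u^\star,\epsilon)-\phi_y(u',\epsilon),\\
f_3(j,\epsilon)&=\big|\mathbb I\{\epsilon^+\ge u_j\}-\mathbb I\{\epsilon^+\ge u^\star\}\big|.
\end{aligned}
$$

Write $P_mf=\frac1m\sum_{j\in J}f(j,\epsilon_j)$, and let $Pf$ be its expectation with $f$ held fixed. Then $P(f_1+f_2)=\bar g$.

At the chosen reserves, the $j$th summand of (2) equals

$$\phi_y(u_j,\epsilon_j)+\langle\widehat\beta-\beta,x-x_j\rangle\,\mathbb I\{\epsilon_j^+\ge u_j\}.$$

On $\mathcal G$, the pair $(u,\theta)=(u^\star,\beta)$ is allowed in step 1, and all its offsets equal $u^\star$. Comparing the two objective values gives

$$P_m(f_1+f_2)\le wP_mf_3+1/n. \tag{4}$$

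The chosen offsets have the form $u_j=u+\langle\theta-\beta,x_j\rangle$. On $\mathcal G$ they lie within $2w_0$ of $u$, and hence within $4w_0$ of each other. Proposition 1 and $s\le1$ now give, on $\mathcal G$,

$$P|f_1|\le8w_0+2\bar g,\qquad P|f_2|\le2\omega+3\bar g/s,\qquad Pf_3\le\omega+\bar g/s. \tag{5}$$

As $(u,\theta,u')$ ranges over $\mathbb R^{p+2}$, the three functions range over classes that do not depend on the noise. By Lemma 9, the classes of $f_1$ and $f_3$ have entropy at most $CpL$. The class of $f_2$ has only the parameter $u'$, so its entropy is at most $CL$. This separation is what replaces $d$ by $d_N$ in the leading term.

Apply Lemma 8 to the three classes with parameters $\lambda$, $s/24$ and $1$. Together with (5), it gives on $\mathcal G$

$$
\begin{aligned}
Pf_1-P_mf_1&\le8\lambda w_0+\bar g/8+\Xi_1,\\
Pf_2-P_mf_2&\le s\omega/12+\bar g/8+\Xi_2,\\
P_mf_3&\le2\omega+2\bar g/s+\Xi_3.
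\end{aligned}
$$

The variables $\Xi_i$ are nonnegative, and

$$\mathbb E\Xi_1\le\frac{CpL}{\lambda n},\qquad\mathbb E\Xi_2\le\frac{CL}{sn},\qquad\mathbb E\Xi_3\le\frac{CpL}n.$$

If $w\le s/8$, then $wP_mf_3\le s\omega/4+\bar g/4+\Xi_3$. Otherwise $wP_mf_3\le w\le8w^2/s$. In both cases, (4) yields on $\mathcal G$

$$\bar g\le\frac{\bar g}2+8\lambda w_0+\frac{s\omega}3+\frac{8w^2}s+\Xi_1+\Xi_2+\Xi_3+\frac1n.$$

Now take expectations, including over the contexts. We have $\mathbb E\omega\le2Q(s)$ and $\mathbb Ew^2\le8pL/(nN)$, so

$$\mathbb E[\bar g\,\mathbb I_{\mathcal G}]\le C\Big(sQ(s)+\frac{d_NL}{sn}+B\Big). \tag{6}$$

**(ii) Learning to transport.** Given the first $n$ observations, let $G(\theta)$ be the expected gap of $\pi_\theta(x,j)$ over a fresh context $x$ and a uniform $j\in J$.

On $\mathcal G$, the clipping in $\pi_\beta$ is inactive, and so $\pi_\beta(x,j)=y+u_j$. Therefore

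$$\mathbb EG(\beta)\le\mathbb E[\bar g\,\mathbb I_{\mathcal G}]+3p/n. \tag{7}$$

Condition on the first $n$ observations. The triples $(x_k,j_k,v_k)$, for $k>n$, are i.i.d. Let $P_n$ and $P$ now denote their empirical and population averages, and put

$$f_\theta(x,j,v)=\mathrm{rev}(\pi_\beta(x,j),v)-\mathrm{rev}(\pi_\theta(x,j),v).$$

Then $Pf_\theta=G(\theta)-G(\beta)$ and $P_nf_{\widetilde\beta}\le1/n$. Clipping ensures that $|\pi_\theta-\pi_\beta|\le2w(x)$. Proposition 1(iii) thus gives

$$P|f_\theta|\le4\mathbb E_xw(x)+G(\theta)+G(\beta).$$

This class has entropy at most $CpL$ by Lemma 9. Lemma 8 gives

$$G(\widetilde\beta)-G(\beta)\le\lambda\big(4\mathbb E_xw(x)+G(\widetilde\beta)+G(\beta)\big)+\Xi_4+1/n,$$

where $\mathbb E\Xi_4\le CpL/(\lambda n)$. Since $\lambda\le1/16$ and $\mathbb Ew(x)\le2w_0$, it follows that

$$\mathbb EG(\widetilde\beta)\le2\,\mathbb EG(\beta)+CB.$$

Combining this with (3), (6) and (7) proves the lemma. ∎

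## C. Appendix for Section 5: Proof of Theorem 3

With truthful bids, isolation at price $r$ earns no more than the auction with reserve $r$, and gives the same observations. We may therefore ignore isolation. We use the following form of Assouad's method (see Tsybakov 2009).

**Lemma 6.** Let instances indexed by $\sigma\in\{\pm1\}^k$ share a context distribution. Let $X_1,\dots,X_k$ be disjoint sets of contexts with total probability $\mu$, and let $T_0\le T$. Suppose that any two instances differing only in $\sigma_m$ satisfy the following.

(a) The laws of their first $T_0$ observations are within total variation distance $1/2$.

(b) At each $x\in X_m$, the two gaps of any reserve sum to at least $\Delta$.

Then every policy has regret at least $T_0\mu\Delta/4$ on some instance.

*Proof.* In any period $t\le T_0$, the two laws of the history share a component of mass at least $1/2$. The expected gaps incurred on $X_m$ thus sum to at least $\mathcal D(X_m)\Delta/2$. Average over $\sigma$, and sum over $m$ and $t$. All other gaps are nonnegative. ∎

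In each construction below, a noise draw is *high*, meaning at least $0.4$, with probability $1/(N+1)$. Otherwise it has a density on $[0,0.01]$. The probability of no high draw and the probability of exactly one both equal

$$q=(N/(N+1))^N\ge1/e.$$

For $y\ge0$, comparing revenue with that at offset zero gives

$$R(y,u)-R(y,0)\le0.01-y(1-S(u))\qquad(u\le0.01), \tag{8}$$

$$q(u-y-0.02)\le R(y,u)-R(y,0)\le q(u-y)\qquad(0.01\le u\le0.4). \tag{9}$$

For (9), the change in revenue is $-(y+\epsilon^-)$ with no high draw, $u-\epsilon^-$ with exactly one, and zero otherwise. In particular, $R$ has slope $q$ in $u$ on that interval. Since $0.08q-0.01>0.019$,

$$R(y,u)\le R(y,0.4)-0.019\qquad(0\le y\le0.3,\ u\le0.31). \tag{10}$$

Throughout, $c_0$ is a sufficiently small absolute constant.

**(i) The cost of learning $F$.** Put

$$k=\lceil T^{\alpha/(2+\alpha)}\rceil,\qquad s=c_0T^{-1/(2+\alpha)},\qquad a_m=0.2-\frac{m-1/2}{10k}\quad(1\le m\le k).$$

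Then $ks\le2c_0$ and $1/k\le(s/c_0)^\alpha$. Let the index be the first feature, uniform on $\bigcup_m[a_m-s,a_m+s]$. Let $X_m$ be the set of contexts whose index is in the $m$th interval. Any other features are independent, uniform on $[0,1]$, and have coefficient zero.

An interval of length $z\le1$ meets at most $10kz+2$ of the index intervals. Hence

$$Q(z)\le10z+\frac2k\min\{1,z/s\}\le(10+2/c_0)z^\alpha.$$

Split $[0.4,0.5]$ into consecutive equal intervals $I_1,\dots,I_k$, and set $\gamma(u)=a_m+2s\sigma_m$ on $I_m$. A high draw has hazard rate $\psi(u)=1/(u+\gamma(u))$ on $[0.4,0.5]$. Its remaining mass is uniform on $[0.5,0.6]$, which corresponds to $\gamma(u)=0.6-2u<0$. Low draws are uniform.

On $[0.4,0.5]$ we have $\psi\in[1/0.7,2]$, so a high draw has density at least $e^{-0.2}/0.7>1$. With $f$ the noise density, the density $f^+=NF^{N-1}f$ of $\epsilon^+$ is therefore at least $q$ on this interval.

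Differentiating $R(y,u)=(y+u)S(u)+\int_u^\infty\mathbb P(\epsilon^->z)\,dz$ gives, almost everywhere on $[0.4,0.6]$,

$$\partial_uR(y,u)=(\gamma(u)-y)f^+(u).$$

Fix $y\in[a_m-s,a_m+s]$. Revenue increases from offset $0.4$ up to $I_m$ and decreases after $I_m$. On $I_m$, its slope has sign $\sigma_m$ and magnitude at least $s/e$. By (10) and the slope $q$ noted above, offsets below $0.4$ are no better than $0.4$. An offset on the wrong side of the midpoint of $I_m$ thus has gap at least $\Delta=s/(20ek)$. This proves (b).

Flipping $\sigma_m$ changes the hazard rate from $\psi$ to $\psi'$, where the difference is $O(s)$ on $I_m$ and zero elsewhere. If $\bar G$ is the survival function of a high draw under $\psi$, the Kullback–Leibler divergence between high draws is

$$\int_{I_m}\bar G\Big(\psi\log\frac\psi{\psi'}-\psi+\psi'\Big)\le\int_{I_m}\frac{(\psi-\psi')^2}{\psi'}\le\frac{Cs^2}k.$$

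Each of the $NT$ draws is high with probability $1/(N+1)$. The total divergence is at most $CTs^2/k\le Cc_0^2$, so Pinsker's inequality gives (a) with $T_0=T$. Lemma 6 yields regret $\Omega(Ts/k)=\Omega(T^{1/(2+\alpha)})$.

This proves the theorem for $d=1$. From now on, let $k=d-1\ge1$.

**(ii) The cost of unseen directions.** Let the noise be $0.4W+0.01Z$. Here $W$ is Bernoulli with mean $1/(N+1)$, and $Z$ is independent with density $2\sin^2(\pi z)$ on $[0,1]$.

Write $x=(x_0,x')$, with $x_0$ uniform on $[0.1,0.2]$. Independently, $x'$ is zero with probability $1/2$, and otherwise is a uniformly chosen basis vector $e_m\in\mathbb R^k$. Take $\beta=(1,0.05(\mathbf 1+\sigma))$ and $X_m=\{x'=e_m\}$. The index has density at most $10$.

On $X_m$, the index is $x_0$ or $x_0+0.1$. A reserve above $x_0+0.41$ earns nothing in the first case, so its gap is at least $0.1$. Any other reserve has offset at most $0.31$ in the second case, so its gap is at least $0.019$ by (10). This proves (b).

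In $k$ periods, $e_m$ appears with probability at most $1/2$. This proves (a) with $T_0=k$. Lemma 6 yields regret $\Omega(d)$.

**(iii) The cost of estimating $\beta$.** Keep the noise of part (ii). We first find a kink of $V$.

Let $y\in[0.3,0.5]$. By (8), an optimal offset $u\le0.01$ has $S(u)\ge0.96$. Every larger offset has $S(u)\le1-q\le0.64$.

At $y=0.3$, inequality (10) shows that optimal offsets are of the second kind. At $y=0.5$ they are of the first kind. Indeed, $R(y,u)\le R(y,0.4)+0.01$ for $u\ge0.4$, so (9) gives

$$R(0.5,u)-R(0.5,0)\le-0.1q+0.01<0\qquad(u\ge0.01).$$

By Proposition 1(i), $S(u^\star(y))$ is a nondecreasing selection of subgradients. Hence there is $y_0\in[0.3,0.5]$ with $V'(y_0-)\le0.64$ and $V'(y_0+)\ge0.96$.

Since $R(y,u)\le V(y_0)+(y-y_0)S(u)$ and $g\ge0$, we obtain, for $s>0$,

$$
\begin{aligned}
g(y,u)&\ge s\,(0.96-S(u))&&\text{if }y\ge y_0+s,\\
g(y,u)&\ge s\,(S(u)-0.64)&&\text{if }y\le y_0-s.
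\end{aligned}\tag{11}
$$

Now put

$$s=c_0\Big(\frac k{NT}\Big)^{1/(2+\alpha)},\qquad\mu=\tfrac12(s/c_0)^\alpha,$$

so that $T\mu Ns^2/k=c_0^2/2$. We will prove regret $\Omega(T\mu s)$. If $T\mu<k$, part (ii) already does so. Assume therefore that $T\mu\ge k$, which implies $Ns^2\le c_0^2/2$.

With probability $1-\mu$, let $x'=0$ and $x_0\sim\mathrm{Unif}[0.1,0.2]$. With probability $\mu$, let $x'$ be a uniform basis vector and, independently, let $x_0\sim\mathrm{Unif}[y_0-s,y_0+s]$. Take $\beta=(1,2s\sigma)$ and $X_m=\{x'=e_m\}$. For $z\le1$,

$$Q(z)\le10z+\mu\min\{1,z/s\}\le(10+1/c_0)z^\alpha.$$

Flipping $\sigma_m$ shifts the valuations on $X_m$ by $4s$. The square root of the noise density has bounded support and is Lipschitz with an absolute constant. The two bid-vector laws at such a context thus have squared Hellinger distance at most $CNs^2$. The two laws of the full history have squared Hellinger distance at most $CT(\mu/k)Ns^2\le Cc_0^2$. This proves (a) with $T_0=T$.

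At $x\in X_m$, the two sale probabilities of any reserve differ by at most $C\sqrt N\,s\le0.12$. By (11), its two gaps sum to at least $(0.32-0.12)s$. This proves (b). Lemma 6 yields regret

$$\Omega(T\mu s)=\Omega\Big(T^{\frac1{2+\alpha}}(d/N)^{\frac{1+\alpha}{2+\alpha}}\Big).$$

In all three constructions, valuations lie in $[0,1]$ and the noise density is at most $200$. The contexts lie in no affine hyperplane, so their covariance is positive definite. Taking the largest of the three bounds proves Theorem 3 with $\kappa_0=10+2/c_0$. ∎

## D. Supplementary Lemmas

**Lemma 7 (Dvoretzky–Kiefer–Wolfowitz inequality; Massart 1990).** Let $\widehat G$ be the empirical distribution function of $m$ i.i.d. draws from any distribution $G$. For $z>0$,

$$\mathbb P(\|\widehat G-G\|_\infty>z)\le2e^{-2mz^2}.$$

For a sample size $m$, say that a class $\mathcal F$ of $[-1,1]$-valued functions has *entropy at most* $\Lambda\ge1$ if its restriction to any $2m$ points can be covered by $e^\Lambda$ vectors, to within $2/m$ in the maximum norm. The next lemma uses offset symmetrization (Liang et al. 2015). We include the proof because our observations need not be identically distributed.

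**Lemma 8.** Let $Z_1,\dots,Z_m$ be independent, and put $P_mf=\frac1m\sum_jf(Z_j)$ and $Pf=\mathbb EP_mf$. If $\mathcal F$ has entropy at most $\Lambda$, then for $\lambda\in(0,1]$,

$$\mathbb E\sup_{f\in\mathcal F}\big(|P_mf-Pf|-\lambda P|f|\big)_+\le\frac{C\Lambda}{\lambda m}.$$

*Proof.* For $\tau\in(0,1/3]$, let

$$W_\tau=\sup_f\big(|P_mf-Pf|-\tau P_m|f|-\tau P|f|\big)_+.$$

Take an independent copy $(Z_j')$ and independent uniform signs $\sigma_j$. Put $a_j=f(Z_j)-f(Z_j')$, and note that $|a_j|\le|f(Z_j)|+|f(Z_j')|$. Jensen's inequality and symmetry give

$$m\,\mathbb EW_\tau\le\mathbb E\sup_f\Big(\Big|\sum_j\sigma_ja_j\Big|-\tau\sum_j|a_j|\Big)_+.$$

Given both samples, passing to the cover costs at most $8$ and leaves at most $e^\Lambda$ vectors $a\in[-2,2]^m$. For each of them,

$$\mathbb E_\sigma\exp\Big(\pm\tau\sum_j\sigma_ja_j-\tau^2\sum_j|a_j|\Big)\le\exp\Big(\tau^2\sum_j\big(a_j^2/2-|a_j|\big)\Big)\le1.$$

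Bounding a maximum by the logarithm of a sum of exponentials gives $m\,\mathbb EW_\tau\le8+\log(2e^\Lambda+1)/\tau$.

The same bound applies to the class $\{|f|\}$. Let $W'$ be the corresponding variable with $\tau=1/3$. Then $P_m|f|\le2P|f|+\frac32W'$ for all $f$. Taking $\tau=\lambda/3$ for the original class gives

$$|P_mf-Pf|\le\lambda P|f|+W_{\lambda/3}+W'/2,$$

which proves the claim. ∎

**Lemma 9.** Suppose that each point $z$ specifies a vector $v(z)\in[0,1]^N$ and a reserve $r_\theta(z)$. Suppose also that, for each $z$, this reserve is a nondecreasing function of a linear form in $\theta\in\mathbb R^k$. Then differences between two such revenue functions $\mathrm{rev}(r_\theta(z),v(z))$ form a class of entropy at most $Ck\log(2m)$. So do absolute differences between two such sale indicators.

*Proof.* Fix $2m$ points. For each point $z$ and each $a\in\{v^+(z),0,1/m,\dots,1\}$, the set $\{\theta:r_\theta(z)\le a\}$ is a half-space, empty, or all of $\mathbb R^k$. There are at most $M=2m(m+2)$ bounding hyperplanes. They produce at most $\sum_{i\le k}2^i\binom Mi\le(2M+1)^k$ sign patterns.

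Each pattern determines every sale indicator exactly and every revenue to within $1/m$. Pairs of patterns therefore give the required cover of the differences. ∎
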